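\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[table]{xcolor}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cd}{\mathcal D}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Zeroth-order methods with known decision-dependence]{Minimax Guarantees for Stochastic Zeroth-order Methods with Known Decision-dependence: The Exponent $3/2$ under Wasserstein Sensitivity}
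\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask how many loss evaluations are needed to minimize an expectation whose distribution depends on the decision $x\in\R^n$ in a known way. The loss is a bounded Lipschitz black box. It may contain exogenous noise, which is shared within an oracle call and redrawn between calls. Recent guarantees for convex problems of this kind are of order $n^2\eps^{-2}$, against $n\eps^{-2}$ without decision-dependence. Under the usual hypothesis that the distribution is Lipschitz in the Wasserstein distance $W_1$, on a Euclidean space of unrestricted dimension, we prove that the minimax complexity is $n^{3/2}\eps^{-2}$ up to logarithmic factors when $\eps\lesssim n^{-1/4}$. The upper bound needs two evaluations per call, while the lower bound allows any number. The exponent $3/2$ rises to $2$ on general metric spaces. It falls to $1$ under total variation or Kullback--Leibler sensitivity, and under Euclidean $W_p$ sensitivity for any fixed $p>1$. The upper bounds extend to nonsmooth nonconvex problems. They rest on a Grothendieck-type inequality for Lipschitz functions, and they count evaluations, not running time.
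\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x),\qquad\text{where } f(x)\triangleq \E_{\xi\sim\cd(x)}\,\E_\omega\big[F(x,\xi,\omega)\big].
\end{equation}
Here $X\subseteq\R^n$ is closed and convex, the law $\cd(x)$ of the outcome $\xi$ responds to the decision, and $\omega$ is independent exogenous noise, possibly absent. The decision-maker knows the map $\cd$ but sees the loss $F$ only through its values. A typical example is a fitted demand model that feeds an expensive simulator. The simulator can be run at any pair $(x,\xi)$, several runs can share a seed $\omega$, and the cost is the number of runs.

If $\cd$ is constant, $F$ is Lipschitz and $f$ is convex, an $\eps$-solution costs order $n\eps^{-2}$ evaluations \cite{DJWW,Shamir}. We determine how much decision-dependence adds to this cost. The question joins the two themes of Wang, Chakraborty and Shanbhag \cite{WCS}, namely the dimension-dependence of gradient estimators and the treatment of decision-dependent laws. We discuss them in turn.

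\subsection{Gradient estimation from function values}
Smoothing methods perturb the decision and take a difference of losses \cite{NS,DJWW,Shamir}. A known law offers more choices, among them likelihood ratios, weak derivatives and differences along a coupling; see \cite{Pflug,MRFM}. Such estimators can be viewed as flows of probability mass, and there is work on selecting a good flow or sampling density \cite{JO,PS}. Minimax results are available for finite differences of a smooth function under independent noise \cite{LLZ}. We know of none that identifies the best dimension-dependence for a general known law and a Lipschitz black box.

\begin{tcolorbox}
\noindent{\bf Challenge I.} A difference along an optimal coupling of nearby laws gives a two-point gradient estimator with second moment $\cO(n^2)$. {\em How small can the second moment be made by using all of our knowledge of $\cd$?}
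\end{tcolorbox}

\subsection{Optimization under decision-dependence}
The customary regularity hypothesis in this literature is the sensitivity condition
\begin{equation}\label{eq:sens}
W_1(\cd(x),\cd(y))\le\beta\|x-y\|
\end{equation}
for laws on $\R^d$ \cite{PZMH,DX}. Conditions under which $f$ is convex appear in \cite{MPZ}. Most zeroth-order work takes $\cd$ to be unknown and samples it independently at each query \cite{HT,LWYL,CMJ}. Independent noise is expensive: with unit Gaussian noise, convex problems require $\Omega(n^{5/2}\eps^{-2})$ queries when $\eps\lesssim n^{-1/4}$ \cite{RH}.

The closest work is \cite{WCS}, which obtains $\cO(n^2\eps^{-2})$ evaluations and $\cO(n\eps^{-2})$ projections in two settings. In the first, the densities are known, their symmetrized Kullback--Leibler (KL) divergence is $\cO(\|x-y\|^2)$, their ratios to a reference density are bounded, and the loss is bounded and mean-square Lipschitz in $x$. In the second, an oracle supplies a mean-square Lipschitz random field. No lower bound is given there. Our loss is Lipschitz in $x$ for each realization, which is stronger than the mean-square condition, and comparisons with \cite{WCS} refer to such losses.

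\begin{tcolorbox}
\noindent{\bf Challenge II.} When $\cd$ is known and satisfies \eqref{eq:sens}, the complexity of convex problems lies between $n\eps^{-2}$ and $n^2\eps^{-2}$. {\em What is its true order?}
\end{tcolorbox}

\begin{table}[htb]
\scriptsize\centering
\caption{Evaluations needed for convex problems, up to logarithms and problem constants. The lower bound marked $*$ is for $\eps\lesssim n^{-1/4}$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
Literature & Dependence of $\cd(x)$ on $x$ & Upper bound & Lower bound\\ \hline
\cite{DJWW,Shamir} & none & $n\eps^{-2}$ & $n\eps^{-2}$\\
\cite{WCS} & KL with bounded ratios, or a Lipschitz random field & $n^2\eps^{-2}$ & --\\ \hline
\rowcolor{pink} This work & $W_1$ on $\R^d$, $d$ unrestricted & $n^{3/2}\eps^{-2}$ & $n^{3/2}\eps^{-2}$ $(*)$\\
This work & $W_1$ on a metric space & $n^2\eps^{-2}$ & $n^2\eps^{-2}$\\
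This work & $W_p$ on $\R^d$, with $p>1$ fixed or $d$ fixed & $n\eps^{-2}$ & $n\eps^{-2}$\\
This work & total variation, or KL & $n\eps^{-2}$ & $n\eps^{-2}$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions.} Table~\ref{tab} summarizes the results. In all of them $\cd$ is known and the loss is bounded.
\begin{enumerate}[label=\textbf{\Roman*.},wide,labelindent=0pt,itemsep=4pt]
\item {\bf\underline{A two-point estimator with second moment $\tilde\cO(n^{3/2})$.}} For Lipschitz losses and any map satisfying \eqref{eq:sens} on $\R^d$, we obtain such an estimator for the gradient of a smoothed objective. The bound is independent of $d$ and needs no densities (Theorem~\ref{thm:moment} and Proposition~\ref{prop:est}). Convex problems are then solved with $\tilde\cO(n^{3/2}\eps^{-2})$ evaluations and $\cO(\eps^{-2})$ projections (Theorem~\ref{thm:upper}). The estimator is defined by a convex program that depends on $\cd$ and may be very large. We make no claim about running time.
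\item {\bf\underline{A matching lower bound.}} For $\eps\lesssim n^{-1/4}$, every algorithm needs $\tilde\Omega(n^{3/2}\eps^{-2})$ evaluations, even when $f$ is linear and arbitrarily many evaluations in a call share a seed (Theorem~\ref{thm:lower}). Known decision-dependence therefore costs a factor $\sqrt n$ in the worst case. The hard instances have a very large outcome dimension $d$, and they use the fact that $\omega$ is redrawn between calls.
\item {\bf\underline{The role of the sensitivity condition.}} The exponent is $2$ if the outcomes range over a general metric space. It is $1$ under Euclidean $W_p$ sensitivity with $p>1$, and under total variation sensitivity. The last case covers the KL condition of \cite{WCS}, saves a factor $n$, and needs no bound on density ratios.
\item {\bf\underline{Nonconvex problems.}} The same estimators find Goldstein stationary points. Under \eqref{eq:sens} on $\R^d$ they use $\tilde\cO(n^{3/2}\delta^{-1}\eps^{-3})$ evaluations (Proposition~\ref{prop:nonconvex}). We prove no lower bound for this task.
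\end{enumerate}

Several ideas are borrowed from functional analysis and metric geometry. Lemma~\ref{lem:dual} is a change-of-density argument in the spirit of Pietsch factorization and its Lipschitz version \cite{FJ}. Truncating Gaussian linear forms is a classical route to Grothendieck's inequality (see \cite{Pisier}). Homology covers were used to embed graphs in Hilbert space in \cite{AGS}, and cones over graphs of large girth appear in \cite{Kondo}. The factor $n^{1/4}$ behind our exponent also occurs in Lipschitz extension from Euclidean nets \cite{MN}, a result we do not use. The final testing argument follows \cite{DJWW}.

Section~\ref{sec:two} develops the moment bound, and Section~\ref{sec:dd} applies it to decision-dependent laws. Section~\ref{sec:convex} contains the upper and lower bounds for convex problems. Section~\ref{sec:nonconvex} treats nonconvex problems.

\medskip
\noindent{\em Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\HS$ for the Frobenius norm. The vector $g$ is standard Gaussian in $\R^n$, $U$ is uniform on the unit sphere, and $B,B_0,B_1,B_2$ are uniform on the unit ball; all are independent. An $\R^n$-valued measure $\tau$ has polar form $d\tau=\sigma\,d|\tau|$ with $\|\sigma\|=1$, and $\|\tau\|$ is the total mass of $|\tau|$. The letters $C$ and $c_0$ denote positive universal constants that may change between occurrences. A tilde over $\cO$ or $\Omega$ hides powers of logarithms.

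\section{Two-point estimators for Lipschitz functions}\label{sec:two}
The derivative of a distribution map is a vector-valued measure, so we first study how to integrate a black box against such a measure. Throughout this section $(\Xi,\rho)$ is a complete separable metric space, and $\cf_M$ is the set of $1$-Lipschitz functions $\psi:\Xi\to[-M,M]$. We fix a finite $\R^n$-valued Borel measure $\tau$ such that
\begin{equation}\label{eq:tau}
\tau(\Xi)=0,\qquad \Big\|\int\psi\,d\tau\Big\|\le\beta\quad\text{for every bounded $1$-Lipschitz }\psi.
\end{equation}

\subsection{A dual description of the second moment}
\begin{definition}
A \emph{two-point estimator} for $\tau$ is a random triple $(a,b,W)\in\Xi\times\Xi\times\R^n$ with $\E[W(\psi(a)-\psi(b))]=\int\psi\,d\tau$ for all $\psi\in\cf_M$. Its \emph{second moment} is $\sup_{\psi\in\cf_M}\E[\|W\|^2(\psi(a)-\psi(b))^2]$.
\end{definition}

\begin{definition}
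A map $G:\Xi\to\R^n$ is \emph{admissible} if $G=H\circ\Phi$, where $\Phi=(\sqrt{\mu_j}\,\psi_j)_{j=1}^m$ for some probability vector $\mu$ and some $\psi_1,\dots,\psi_m\in\cf_M$, and $H:\R^m\to\R^n$ is $1$-Lipschitz with $H(0)=0$.
\end{definition}

An admissible map is $1$-Lipschitz and bounded in norm by $M$. When $\Xi\subseteq\R^d$, we extend each $\psi_j$ to $\R^d$ by McShane's theorem and truncation, so that $\Phi$ and $G$ are defined on $\R^d$.

\begin{lemma}\label{lem:dual}
Let $S>0$ and suppose $\int\ip{G}{d\tau}\le S$ for every admissible $G$. Then $\tau$ has a two-point estimator with second moment at most $12S^2$.
\end{lemma}
\begin{proof}
Put $\rho_M=\min\{\rho,2M\}$. Send each point to the nearest of the first $k$ points of a dense sequence. For large $k$, dominated convergence shows that this Borel map $\pi$, whose range $\Xi'$ is finite, satisfies $I\triangleq\int\rho_M(z,\pi z)\,d|\tau|\le S$. Let $\tau'$ be the image of $\tau$ under $\pi$. Admissible maps are $1$-Lipschitz for $\rho_M$, so they satisfy $\int\ip G{d\tau'}\le2S$.

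Call a family of vectors $(w_{ab})_{a,b\in\Xi'}$ a flow if $\sum w_{ab}(\delta_a-\delta_b)=\tau'$. Flows exist because $\tau'(\Xi')=0$. Given a flow and a strictly positive probability vector $q$, draw $(a,b)$ from $q$ and set $W=w_{ab}/q_{ab}$. This is a two-point estimator for $\tau'$, and its second moment at $\psi$ is
\[
Q(w,q;\psi)=\sum_{a,b}\|w_{ab}\|^2(\psi(a)-\psi(b))^2/q_{ab}.
\]
The function $Q$ is convex in $(w,q)$ and convex in $\psi$. The restrictions of $\cf_M$ to $\Xi'$ form a polytope; let $\psi_1,\dots,\psi_m\in\cf_M$ restrict to its vertices. By the minimax theorem, followed by minimization in $q$,
\begin{equation}\label{eq:minimax}
\inf_{w,q}\max_\psi Q=\max_\mu\inf_{w,q}\sum_j\mu_jQ(w,q;\psi_j)=\max_\mu\Big(\inf_w\sum_{a,b}\|w_{ab}\|\,\|\Phi(a)-\Phi(b)\|\Big)^2,
\end{equation}
where $\Phi=(\sqrt{\mu_j}\psi_j)_j$. By Lagrange duality, the last infimum equals the supremum of $\int\ip G{d\tau'}$ over all $G:\Xi'\to\R^n$ with $\|G(a)-G(b)\|\le\|\Phi(a)-\Phi(b)\|$. By Kirszbraun's theorem, such a $G$ is the restriction of an admissible map plus a constant. Hence \eqref{eq:minimax} is at most $4S^2$, and $\tau'$ has an estimator with second moment at most $5S^2$.

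It remains to estimate $\int(\psi-\psi\circ\pi)\,d\tau$, which vanishes if $I=0$. Otherwise draw $z$ from $I^{-1}\rho_M(z,\pi z)\,d|\tau|$ and take $(a,b,W)=(z,\pi z,I\sigma(z)/\rho_M(z,\pi z))$. This estimate is unbiased and has norm at most $S$. Choose one of the two estimators by a fair coin and double its weight. The second moment is at most $2(5S^2+S^2)$.
\end{proof}

\subsection{Regularization and Gaussian comparison}
We need three tools. The first is the regularization of Lasry and Lions, whose constants do not depend on the dimension.

\begin{lemma}[\cite{LL}]\label{lem:LL}
Let $\psi:\R^d\to\R$ be bounded and $1$-Lipschitz, and let $a>0$. The function
\[
z\mapsto\sup_y\inf_w\Big\{\psi(w)+\tfrac{\|w-y\|^2}{4a}-\tfrac{\|y-z\|^2}{2a}\Big\}
\]
is $1$-Lipschitz, lies within $a$ of $\psi$, and has a $(1/a)$-Lipschitz gradient.
\end{lemma}

\begin{lemma}\label{lem:osc}
Let $u:\R^d\to\R^n$ satisfy $u(0)=0$ and $\|u(v)-u(v')\|\le\|A(v-v')\|$, where the matrix $A$ has operator norm at most $1$. Let $J\ge0$ be an integer and $\lambda>0$. With probability at least $1-(J+1)e^{-\lambda^2/2}$,
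\[
\ip g{u(v)}\le(\|A\|_\HS+\lambda)(2\|v\|+1)\qquad\text{for all }\|v\|\le2^J.
\]
\end{lemma}
\begin{proof}
Let $Y_r=\sup_{\|v\|\le r}\ip g{u(v)}$. The increments of this Gaussian process are dominated by those of $\ip{g'}{Av}$, where $g'$ is standard Gaussian. The Sudakov--Fernique inequality gives $\E Y_r\le r\,\E\|A^\top g'\|\le r\|A\|_\HS$. Since $Y_r$ is $r$-Lipschitz in $g$, it exceeds $r(\|A\|_\HS+\lambda)$ with probability at most $e^{-\lambda^2/2}$. Take a union bound over $r=1,2,4,\dots,2^J$, and for each $v$ use the smallest such $r\ge\|v\|$.
\end{proof}

\begin{lemma}\label{lem:groth}
Suppose $\beta=\|\tau\|=1$, and let $\Delta:\Xi\to\R^n$ be bounded and Borel. Suppose that bounded $K$-Lipschitz functions $\psi_g$, jointly measurable in $(g,z)$, satisfy $\E|\psi_g(z)-\ip g{\Delta(z)}|^2\le b^2$ for every $z$. Then $\int\ip\Delta{d\tau}\le K\sqrt n+b$.
\end{lemma}
\begin{proof}
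Since $\E[gg^\top]$ is the identity,
\[
\int\ip\Delta{d\tau}=\E\Big\langle g,\int\psi_g\,d\tau\Big\rangle+\int\E\big[(\ip g\Delta-\psi_g)\ip g\sigma\big]\,d|\tau|.
\]
The first term is at most $K\,\E\|g\|$ by \eqref{eq:tau}. The second is at most $b$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Moment bounds}
\begin{theorem}\label{thm:moment}
Suppose \eqref{eq:tau} holds, and let $\Lambda=\log(en+M\|\tau\|/\beta)$. Then $\tau$ has a two-point estimator with second moment at most $12\beta^2n^2$. If $\Xi$ is a closed subset of Euclidean space $\R^d$, it has one with second moment at most
\[
C\beta^2\min\{n^{3/2}\Lambda^3,\ n(d+\Lambda)\}.
\]
\end{theorem}
\begin{proof}
We may assume $\tau\ne0$. Multiply distances and functions by $\|\tau\|/\beta$ and divide $\tau$ by $\|\tau\|$. This reduces the claim to $\beta=\|\tau\|=1$ and $\Lambda=\log(en+M)$. By Lemma~\ref{lem:dual}, it suffices to bound $\int\ip G{d\tau}$ for an admissible $G=H\circ\Phi$. Applying \eqref{eq:tau} to each coordinate of $G$ gives the bound $n$, which proves the first claim. Now let $\Xi\subseteq\R^d$, and set $\lambda=C_0\sqrt\Lambda\ge1$ for a large universal constant $C_0$.

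\smallskip
\noindent{\em Step 1: Decomposition into scales.} Let $J\ge1$ be the least integer with $2^J\ge M$, so $J\le C\Lambda$. For $0\le k<J$, obtain $\Phi_k$ from $\Phi$ by applying Lemma~\ref{lem:LL} with $a=2^k$ to each $\psi_j$. Set $\Phi_J=0$. Since $\sum_j\mu_j=1$, for $0\le k\le J$ we have
\begin{equation}\label{eq:Phi}
\|\Phi_k-\Phi\|\le2^k,\qquad\|\nabla\Phi_k\|_\HS\le1,\qquad\|\Phi_k(z+v)-\Phi_k(z)-\nabla\Phi_k(z)v\|\le\frac{\|v\|^2}{2^{k+1}}.
\end{equation}
Put $G_k=H\circ\Phi_k$. Then $G_J=0$ and $\|G-G_0\|\le1$, so
\begin{equation}\label{eq:tele}
\int\ip G{d\tau}\le1+\sum_{k=0}^{J-1}\int\ip{G_k-G_{k+1}}{d\tau}.
\end{equation}

\noindent{\em Step 2: A single scale.} Fix $k<J$. Write $a=2^k\le e^\Lambda$ and $\Delta=G_k-G_{k+1}$, so that $\|\Delta\|\le3a$. With $K=12\lambda n^{1/4}$, define
\[
\psi_g(z)=\sup_{v\in\R^d}\Big\{\min\{\ip g{\Delta(z+v)},3a\lambda\}-K\|v\|\Big\}.
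\]
This function is $K$-Lipschitz, and $|\psi_g|\le3a\|g\|$.

Fix $z$. For $i\in\{k,k+1\}$ let $u_i(v)=H(\Phi_i(z)+\nabla\Phi_i(z)v)-H(\Phi_i(z))$. By \eqref{eq:Phi}, $u_i(v)$ is within $\|v\|^2/(2a)$ of $G_i(z+v)-G_i(z)$. Lemma~\ref{lem:osc} applies to $u_k$ and to $-u_{k+1}$, with $A=\nabla\Phi_i(z)$. Thus, outside an event of probability at most $p_0=(2J+5)e^{-\lambda^2/2}$, we have $\|g\|\le\sqrt n+\lambda\le2\lambda\sqrt n$, $|\ip g{\Delta(z)}|\le3a\lambda$, and
\begin{equation}\label{eq:local}
\ip g{\Delta(z+v)-\Delta(z)}\le4\lambda(2\|v\|+1)+\frac{2\lambda\sqrt n\,\|v\|^2}{a}\qquad\text{for all }\|v\|\le2^J.
\end{equation}
Suppose these three statements hold. If $\|v\|\le a/(2n^{1/4})$, the right side of \eqref{eq:local} is at most $4\lambda+K\|v\|$. For larger $v$ we have $K\|v\|>6a\lambda$, so the expression in the supremum is below $-3a\lambda\le\ip g{\Delta(z)}$. At $v=0$ it equals $\ip g{\Delta(z)}$. Therefore
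\[
0\le\psi_g(z)-\ip g{\Delta(z)}\le4\lambda .
\]
On the exceptional event the difference is at most $6a\|g\|$ in absolute value. That event contributes at most $36a^2n\sqrt{3p_0}$ to its mean square, which is at most $1$ when $C_0$ is large. Lemma~\ref{lem:groth} with $b=5\lambda$, together with \eqref{eq:tele}, gives
\[
\int\ip G{d\tau}\le1+J(12\lambda n^{3/4}+5\lambda)\le Cn^{3/4}\Lambda^{3/2}.
\]

\noindent{\em Step 3: The bound involving $d$.} Take instead $K=2(\sqrt d+\lambda)$ and $\psi_g(z)=\sup_v\{\ip g{G(z+v)}-K\|v\|\}$. Let $J'\ge0$ be the least integer with $2^{J'}\ge4M\lambda\sqrt n$. Apply Lemma~\ref{lem:osc} to $u(v)=G(z+v)-G(z)$, with $A$ the identity. Outside an event of probability at most $(J'+2)e^{-\lambda^2/2}$, we have $\ip g{u(v)}\le K\|v\|+K/2$ for $\|v\|\le2^{J'}$, and $\ip g{u(v)}\le2M\|g\|\le K\|v\|$ for larger $v$. In that case $0\le\psi_g(z)-\ip g{G(z)}\le K/2$. The difference never exceeds $2M\|g\|$, so Lemma~\ref{lem:groth} applies with $b=K$. It gives $\int\ip G{d\tau}\le2K\sqrt n\le C\sqrt{n(d+\Lambda)}$.
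\end{proof}

\begin{remark}
The exponent comes from Step 2. Smoothness controls increments by $\sqrt n\|v\|^2/a$, and truncation controls them by $a$. The two bounds cross at $\|v\|=an^{-1/4}$, where the slope is $n^{1/4}$. Only $\Phi$ is smoothed; the outer map $H$ is handled by Gaussian comparison.
\end{remark}

\section{Decision-dependent gradient estimators}\label{sec:dd}
We now specify the model and turn Theorem~\ref{thm:moment} into an estimator for \eqref{prob}.

\subsection{Assumptions and oracle}
The problem is defined on a convex set $X^+\supseteq X$, and the outcomes lie in a complete separable metric space $(\Xi,\rho)$. Algorithms know $\cd$ and the constants below.

\begin{assumption}\label{asm}
The loss is jointly measurable, $|F|\le M$, and $F(\cdot,\xi,\omega)$ is $L_x$-Lipschitz for every $(\xi,\omega)$. In addition, one of the following holds for all $x,y\in X^+$.
\begin{enumerate}[leftmargin=4em]
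\item[\rm(W$_p$)] Each $F(x,\cdot,\omega)$ is $L_\xi$-Lipschitz, and $W_p(\cd(x),\cd(y))\le\beta\|x-y\|$. We set $L=L_x+\beta L_\xi$.
\item[\rm(TV)] $|\cd(x)-\cd(y)|(\Xi)\le\beta\|x-y\|$. We set $L=L_x+\beta M$.
\end{enumerate}
\end{assumption}

In either case $f$ is $L$-Lipschitz. By Pinsker's inequality, the KL condition of \cite{WCS} implies (TV), which requires no continuity of $F$ in $\xi$.

\begin{definition}[Oracle]\label{def:oracle}
In one call, the algorithm submits a finite list of pairs $(x_i,\xi_i)\in X^+\times\Xi$. The oracle then draws a fresh $\omega$ and returns every $F(x_i,\xi_i,\omega)$. Each pair counts as one evaluation. Lists may be random and may depend on earlier answers.
\end{definition}

For $\Lambda\ge1$, define the dimension factor
\begin{equation}\label{eq:Gamma}
\Gamma(\Lambda)\triangleq\begin{cases}
\min\{n^{3/2}\Lambda^3,\,n(d+\Lambda)\}&\text{under (W$_1$), with $\Xi\subseteq\R^d$ Euclidean},\\
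n^2&\text{under (W$_1$), with $\Xi$ arbitrary},\\
n/(p-1)&\text{under (W$_p$), $1<p\le2$, with $\Xi\subseteq\R^d$ Euclidean},\\
n&\text{under (TV)}.
\end{cases}
\end{equation}
For $p>2$, condition (W$_p$) implies (W$_2$).

\subsection{Differentiating the distribution}
For a Lipschitz function $u$, the divergence theorem gives
\begin{equation}\label{eq:sphere}
\nabla_y\,\E\,u(y+\kappa B)=\tfrac n\kappa\,\E[u(y+\kappa U)\,U].
\end{equation}
If the ball of radius $\kappa$ about $y$ lies in $X^+$, define $\tau_y\triangleq\frac n\kappa\E[U\,\cd(y+\kappa U)]$. Then $\tau_y(\Xi)=0$ and $\|\tau_y\|\le n/\kappa$. Moreover, $\int\psi\,d\tau_y=\nabla_y\E\int\psi\,d\cd(y+\kappa B)$ whenever $y\mapsto\int\psi\,d\cd(y)$ is Lipschitz.

\begin{lemma}\label{lem:outcome}
Suppose Assumption~\ref{asm} holds, and let $\Lambda_\kappa=\log(en+nM/(L\kappa))$. There is a random triple $(a,b,W)$, whose law does not depend on $F$, such that every function $\psi=F(x,\cdot,\omega)$ satisfies
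\[
\E[W(\psi(a)-\psi(b))]=\int\psi\,d\tau_y,\qquad\E\|W(\psi(a)-\psi(b))\|^2\le CL^2\,\Gamma(\Lambda_\kappa).
\]
\end{lemma}
\begin{proof}
Under (W$_p$), rescale the metric so that $L_\xi=1$, and replace $\beta$ by its upper bound $L$. Then $\tau_y$ satisfies \eqref{eq:tau}, and Theorem~\ref{thm:moment} covers the first two cases of \eqref{eq:Gamma}.

For the third case, let $G=H\circ\Phi$ be admissible. Almost everywhere, $\|\nabla G\|_\HS\le\|\nabla\Phi\|_\HS\le1$. Mollification preserves this bound and approximates $G$ uniformly. We may therefore assume that $G$ has bounded second derivatives, and hence that $\|G(z+v)-G(z)-\nabla G(z)v\|\le C_G\|v\|^p$ for some finite $C_G$. The map $m(x)=\int G\,d\cd(x)$ is Lipschitz, and $\int\ip G{d\tau_y}=\E\operatorname{div}m(y+\kappa B)$.

Let $m$ be differentiable at $x$. Given $U$, couple $\xi\sim\cd(x)$ and $\xi'\sim\cd(x+tU)$ optimally for $W_p$. Then $\xi$ is independent of $U$. With $q=p/(p-1)$, H\"older's inequality gives
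\[
\operatorname{div}m(x)=\lim_{t\downarrow0}\frac nt\,\E\ip U{G(\xi')-G(\xi)}\le nL\big(\E\|\nabla G(\xi)^\top U\|^q\big)^{1/q},
\]
because the Taylor remainder contributes $\cO(t^{p-1})$. For a fixed matrix $A$,
\[
\sqrt n\,(\E\|AU\|^q)^{1/q}\le(\E\|Ag\|^q)^{1/q}\le\sqrt{q-1}\,\|A\|_\HS.
\]
The first inequality uses $\E\|g\|^q\ge n^{q/2}$, and the second is Minkowski's inequality in $L^{q/2}$ after diagonalizing $A^\top A$. So $\operatorname{div}m\le L\sqrt{n/(p-1)}$, and Lemma~\ref{lem:dual} applies.

Under (TV), $\|\int\psi\,d\tau_y\|\le\beta\sup|\psi|$ for every bounded Borel $\psi$. Taking $\psi=\operatorname{sign}\ip g\sigma$ yields $\int|\ip g\sigma|\,d|\tau_y|\le\beta\|g\|$. Averaging over $g$ gives $\|\tau_y\|\le\beta\sqrt{\pi n/2}$. If $\tau_y=0$, take $W=0$. Otherwise draw $a$ from $|\tau_y|/\|\tau_y\|$, fix any $b$, and set $W=\|\tau_y\|\sigma(a)$. This estimator is unbiased, and its second moment is at most $2\pi n\beta^2M^2$.
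\end{proof}

The programs in Lemma~\ref{lem:dual} are finite-dimensional and their data are Borel in $y$, so these triples can be selected measurably in $y$.

\subsection{The full estimator}
Let $\Psi(x,y)=\E_{\xi\sim\cd(y)}\E_\omega F(x,\xi,\omega)$, so that $f(x)=\Psi(x,x)$. For $\eta,\kappa>0$ define
\[
f_\eta(x)\triangleq\E f(x+\eta B_0),\qquad f^\kappa(y)\triangleq\E\Psi(y+\kappa B_1,y+\kappa B_2),\qquad\tilde f(x)\triangleq\E f^\kappa(x+\eta B_0).
\]
Given $x$, set $y=x+\eta B_0$, draw $\xi\sim\cd(y+\kappa B_2)$, and draw $(a,b,W)$ from Lemma~\ref{lem:outcome} at $y$. Two calls, each with two evaluations, produce
\begin{align*}
\hat g(x)\triangleq{}&\frac n{2\kappa}\big(F(y+\kappa U,\xi,\omega)-F(y-\kappa U,\xi,\omega)\big)U\\
&+W\big(F(y+\kappa B_1,a,\omega')-F(y+\kappa B_1,b,\omega')\big).
\end{align*}

\begin{proposition}\label{prop:est}
Suppose Assumption~\ref{asm} holds and the ball of radius $\eta+\kappa$ about $x$ lies in $X^+$. Then $\E\hat g(x)=\nabla\tilde f(x)$, and
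\[
\E\|\hat g(x)\|^2\le CL^2\Gamma(\Lambda_\kappa),\qquad\|\nabla\tilde f(x)\|\le L,\qquad\|\nabla\tilde f(x)-\nabla f_\eta(x)\|\le nL\kappa/\eta.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:sphere} and Lemma~\ref{lem:outcome}, the conditional means of the two terms given $y$ are the two partial gradients that make up $\nabla f^\kappa(y)$. The first term is the estimator of \cite{Shamir}. It has the form $n\,u(U)U$ with $u$ odd and $L_x$-Lipschitz, so the Poincar\'e inequality on the sphere bounds its second moment by $2nL_x^2$; for $n=1$ this is immediate. Lemma~\ref{lem:outcome} bounds the second term. Finally, $f^\kappa$ is $L$-Lipschitz and $|f^\kappa-f|\le L\kappa$. The last inequality follows by applying \eqref{eq:sphere} with radius $\eta$ to $f^\kappa-f$.
\end{proof}

\section{Nonsmooth convex optimization: matching bounds}\label{sec:convex}
In this section $X$ lies within distance $R$ of a point $x_0\in X$, and $X^+$ is the set of points within distance $R$ of $X$. An \emph{$\eps$-solution} is a random $\hat x\in X$ with $\E f(\hat x)-\min_Xf\le\eps$.

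\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asm} holds, $f$ is convex on $X^+$, and $0<\eps\le LR$. Let $\Lambda=\log(e+n(M+LR)/\eps)$. An $\eps$-solution can be found with $\cO(\Gamma(\Lambda)L^2R^2\eps^{-2})$ evaluations, two per call, and $\cO(L^2R^2\eps^{-2})$ projections onto $X$.
\end{theorem}
\begin{proof}
Take $\eta=\eps/(4L)$ and $\kappa=\eta\eps/(8nLR)$. Then $\eta+\kappa\le R$ and $\Lambda_\kappa\le C\Lambda$. Let $\bar g_k$ be the average of $\lceil\Gamma(\Lambda)\rceil$ independent copies of $\hat g(x_k)$. By Proposition~\ref{prop:est}, $\E\|\bar g_k\|^2\le C_1^2L^2$ for a universal $C_1\ge1$. Run
\[
x_{k+1}=\Pi_X[x_k-\gamma\bar g_k],\qquad\gamma=\frac R{C_1L\sqrt T},\qquad T=\lceil(2C_1LR/\eps)^2\rceil .
\]
Let $x^*$ minimize $f$ on $X$. Expanding $\|x_{k+1}-x^*\|^2$ and summing over $k<T$ gives
\[
\frac1T\sum_{k<T}\E\ip{\nabla\tilde f(x_k)}{x_k-x^*}\le\frac{R^2}{2\gamma T}+\frac{\gamma C_1^2L^2}2\le\frac\eps2.
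\]
Replacing $\nabla\tilde f$ by $\nabla f_\eta$ costs at most $2R\cdot nL\kappa/\eta=\eps/4$. On $X$, the function $f_\eta$ is convex and $f\le f_\eta\le f+\eps/4$. Hence the average of $x_0,\dots,x_{T-1}$ is an $\eps$-solution.
\end{proof}

The rest of the section proves the lower bound. We first build an instance on a graph that requires about $n^2$ evaluations. We then move it to Euclidean space at the price of a factor $n^{1/4}$ in the sensitivity. Fix a signal strength $\nu\in(0,1]$, and put
\[
h=n^{-1/2},\qquad P=\lceil200/h\rceil,\qquad\ell=\log(en/\nu),\qquad\lambda=C_0\sqrt\ell,\qquad r=\lceil C_0\ell\rceil,
\]
where $C_0$ is a large universal constant. In all graphs below, edges have length $h$ and distances are path lengths.

\subsection{A distribution map on a graph}
Let $[s]$ be the rounding of $s\in\R^n$ to the lattice $n^{-1}\Z^n$, so $\|[s]-s\|\le h/2$. The graph $\cg_0$ has vertex set $\{[s]:\|s\|\le4\}$, and distinct vertices are adjacent if their Euclidean distance is at most $2h$. Cutting a segment into pieces of length at most $h$ and rounding the endpoints shows that
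\begin{equation}\label{eq:base}
\operatorname{dist}_{\cg_0}([s],[s'])\le\|s-s'\|+h\qquad(\|s\|,\|s'\|\le4).
\end{equation}
Free groups are residually finite, so $\cg_0$ has a finite connected covering graph $\cg_1=(V,E)$ with no cycle of length less than $7$. Orient its edges, write $\partial\mathbf 1_e=\mathbf 1_{\mathrm{head}(e)}-\mathbf 1_{\mathrm{tail}(e)}$, and fix $v_0\in V$.

To each walk in $\cg_1$ from $v_0$, associate its vector $c\in(\Z/P\Z)^E$ of signed edge counts. Let $\Xi_0$ be the set of vectors that arise. The endpoint $v(c)$ of the walk is determined by $\partial c=\mathbf 1_{v(c)}-\mathbf 1_{v_0}$. Join $c$ to $c+\mathbf 1_e$ whenever $e$ has tail $v(c)$. The resulting graph $\cg$, with metric $\rho$, is a connected cover of $\cg_1$, so it too has no cycle of length less than $7$. We write $s(v)$ and $s(c)$ for the images of vertices in $\cg_0$. These are vectors of norm at most $5$.

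\begin{lemma}\label{lem:supp}
For $c,c'\in\Xi_0$, we have $\min\{\rho(c,c'),7\}\le h\,|\supp(c-c')|$.
\end{lemma}
\begin{proof}
Suppose $0<h|\supp(c-c')|<7$. Then the support is a forest in $\cg_1$. Each of its leaves lies in the support of $\partial(c-c')=\mathbf 1_{v(c)}-\mathbf 1_{v(c')}$. The forest is therefore a single path from $v(c')$ to $v(c)$, and the boundary equation forces $c-c'$ to be its signed indicator. This path lifts to a path from $c'$ to $c$.
\end{proof}

Let $Q$ be uniform on $[-\frac1{2n},\frac1{2n}]^n$ and independent of $B$. For $\|y\|\le2$, let $\cd_0(y)$ be the law of a uniformly chosen vertex of $\cg$ above $[y+B+Q]$.

\begin{lemma}\label{lem:D0}
We have $\E_{c\sim\cd_0(y)}s(c)=y$ and $W_1(\cd_0(y),\cd_0(y'))\le2\|y-y'\|$ in the metric $\rho$.
\end{lemma}
\begin{proof}
The first claim holds because the mean of $[s+Q]$ is $s$. Let $\psi$ be $1$-Lipschitz on $\cg$. Each edge of $\cg_0$ lifts to a perfect matching of two fibers, so the fiber average $\psi_0$ is $1$-Lipschitz on $\cg_0$. By \eqref{eq:base}, the continuous function $\bar\psi(s)=\E\psi_0([s+Q])$ satisfies $|\bar\psi(s)-\bar\psi(s')|\le\|s-s'\|+h$ on the ball of radius $3$.

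Let $\mathrm{vol}_n$ be the volume of the unit ball of $\R^n$. Integrating along chords parallel to a unit vector $u$, and writing $t_w=\sqrt{1-\|w\|^2}$, we obtain
\begin{align*}
\partial_u\,\E\bar\psi(y+B)&=\frac1{\mathrm{vol}_n}\int_{w\perp u,\ \|w\|\le1}\big(\bar\psi(y+w+t_wu)-\bar\psi(y+w-t_wu)\big)\,dw\\
&\le1+h\,\frac{\mathrm{vol}_{n-1}}{\mathrm{vol}_n}\le2,
\end{align*}
since $\mathrm{vol}_{n-1}\le\sqrt n\,\mathrm{vol}_n$. Kantorovich--Rubinstein duality completes the proof.
\end{proof}

\subsection{A Lipschitz noise that hides the signal}
The signal will be a linear function of $s(c)$. The noise $\ip g{s(c)}$ would hide it, but has Lipschitz constant of order $\sqrt n$. The purpose of the cover $\cg$ is to let us discard the large increments of this noise and still obtain a well-defined circle-valued function.

Call $e\in E$ \emph{regular} if $|\ip g{s(\mathrm{head}(e))-s(\mathrm{tail}(e))}|\le2\lambda h$. A given edge is irregular with probability at most $2e^{-\lambda^2/2}$. Let $Y(v)=\lfloor P\ip g{s(v)}\rfloor$, let $(b_e)$ be independent fair bits, and define
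\[
w_e=b_e+\mathbf 1\{e\text{ regular}\}\big(Y(\mathrm{head}(e))-Y(\mathrm{tail}(e))\big),\qquad\varphi(c)=\frac1P\sum_ec_ew_e\in\R/\Z.
\]
The map $\varphi$ is well defined because each $w_e$ is an integer. It changes by at most $2\lambda h+2/P\le3\lambda h$ across every edge of $\cg$. Write $|\cdot|_{\mathbb T}$ for the distance to $0$ in $\R/\Z$.

\begin{lemma}\label{lem:phase}
If $t\triangleq\|s(c)-s(c')\|\ge h$, then $\mathbb P\big(|\varphi(c)-\varphi(c')|_{\mathbb T}\le t/200\big)\le2/3$.
\end{lemma}
\begin{proof}
Note that $t\le10$. Suppose first that $|\supp(c-c')|\le P^2$. With probability at least $1-2P^2e^{-\lambda^2/2}\ge0.9$, all edges of this support are regular. In that case the boundary equation gives
\[
\varphi(c)-\varphi(c')=\frac{Y(v(c))-Y(v(c'))}P+\frac1P\sum_e(c-c')_eb_e\pmod1.
\]
The first term is within $1/P\le t/200$ of $\ip g{s(c)-s(c')}$. This Gaussian variable is independent of the second term, and its density modulo $1$ is at most $1+1/(t\sqrt{2\pi})$. The probability in question is thus at most $0.1+\frac t{50}\big(1+\frac1{t\sqrt{2\pi}}\big)<2/3$.

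Suppose next that $|\supp(c-c')|>P^2$. Averaging over the bits gives
\[
\big|\E e^{2\pi i(\varphi(c)-\varphi(c'))}\big|\le\cos(\pi/P)^{P^2}\le e^{-\pi^2/2}<0.01.
\]
Since $t/200\le1/20$, the probability $p_0$ in question satisfies $p_0\cos(\pi/10)-(1-p_0)<0.01$. Hence $p_0<2/3$.
\end{proof}

Let $\phi:\Xi_0\to(\R/\Z)^r$ consist of $r$ independent copies of $\varphi$, and give the torus the maximum metric $|\cdot|_\infty$. The hyperplanes $q_i\in2^{-k}\Z$ and $q_i-q_j\in2^{-k}\Z$ cut $\R^r$ into the Freudenthal triangulation of mesh $2^{-k}$. These triangulations are nested. Each simplex has diameter $2^{-k}$ in the maximum metric, and has an edge of that length parallel to each axis.

For $k\ge0$, let $\chi_{k,p}$, $p\in(2^{-k}\Z/\Z)^r$, be the periodic piecewise affine nodal basis. These functions are nonnegative and sum to $1$, and at most $r+1$ of them are nonzero at any point. If all nodal values are bounded by $2^{-k}\lambda$, the interpolant has partial derivatives bounded by $2\lambda$.

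Let $J\ge0$ be the least integer with $2^{-J}\le h$. Take independent standard Gaussians $\zeta_{k,p}$ and $\zeta_c$, and let a bar denote clipping to $[-\lambda,\lambda]$. With $\omega=(\phi,\zeta)$, define
\[
Z(c,\omega)=\sum_{k=0}^J2^{-k}\sum_p\bar\zeta_{k,p}\,\chi_{k,p}(\phi(c))+h\bar\zeta_c .
\]
Then $\E Z(c,\omega)=0$ and $|Z|\le3\lambda$. Across an edge, $Z$ changes by at most $(J+1)\cdot2\lambda\cdot3\lambda hr+2\lambda h\le Ah$, where $A\triangleq8\lambda^2r(J+1)\le C\ell^3$. For $\theta\in\{\pm n^{-1/2}\}^n$ put
\begin{equation}\label{eq:hard}
F_\theta(c,\omega)\triangleq\nu\ip\theta{s(c)}+Z(c,\omega)/A.
\end{equation}
For every $\omega$, this loss is $3$-Lipschitz on $(\Xi_0,\rho)$ and bounded by $6$. By Lemma~\ref{lem:D0}, its expectation under $\cd_0(y)$ is $\nu\ip\theta y$.

\begin{proposition}[{\bf Information bound}]\label{prop:info}
Let $\theta$ be uniform on $\{\pm n^{-1/2}\}^n$. Suppose an algorithm makes at most $N\le c_0n^2\nu^{-2}\ell^{-8}$ evaluations of \eqref{eq:hard} through the oracle of Definition~\ref{def:oracle}, and returns $\hat x$ with $\|\hat x\|\le1$. Then $\E[1+\ip\theta{\hat x}]\ge1/16$.
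\end{proposition}
\begin{proof}
{\em Step 1: An idealized oracle.} Consider a call with distinct vertices $c_1,\dots,c_m$, and write $s_i=s(c_i)$ and $\phi_i=\phi(c_i)$. Say that the call is \emph{separated} if
\[
\|s_i-s_j\|\le200|\phi_i-\phi_j|_\infty+h\qquad\text{for all }i,j.
\]
The list is chosen before $\omega$ is drawn. By Lemma~\ref{lem:phase}, separation fails with conditional probability at most $m^2(2/3)^r$. Given $\phi$, the answers involve at most $m((r+1)(J+1)+1)\le Cm\ell^2$ of the variables $\zeta$; call these \emph{active}.

The idealized oracle reveals the $\phi_i$. If the call is separated, it returns the values computed without clipping, and otherwise it returns zeros. The real and idealized runs can be coupled so that all returned values agree, except with probability at most
\[
N^2(2/3)^r+2N\big((r+1)(J+1)+1\big)e^{-\lambda^2/2}\le1/8 .
\]
Here we used $N\le e^{2\ell}$ and the choice of $C_0$.

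\smallskip
\noindent{\em Step 2: The signal is a small shift of the active variables.} Fix a separated call. For $q$ in the torus, let $\bar s(q)=s_j$, where $\phi_j$ is nearest to $q$. If $|q-\phi_i|_\infty\le t$, then $|\phi_j-\phi_i|_\infty\le2t$, so $\|\bar s(q)-s_i\|\le400t+h$. The interpolants $I_k=\sum_p\bar s(p)\chi_{k,p}$ therefore satisfy
\begin{equation}\label{eq:interp}
\|I_k(q)-s_i\|\le400\big(|q-\phi_i|_\infty+2^{-k}\big)+h.
\end{equation}
Set $I_{-1}=0$. Since the triangulations are nested, $I_k-I_{k-1}=\sum_p(\bar s(p)-I_{k-1}(p))\chi_{k,p}$. For active indices define
\[
\alpha_{k,p}=2^k\big(\bar s(p)-I_{k-1}(p)\big),\qquad\alpha_{c_i}=\big(s_i-I_J(\phi_i)\big)/h.
\]
An active node $p$ at level $k$ lies within $2^{-k}$ of some $\phi_i$, and $2^{-J}\le h\le2^{1-J}$. By \eqref{eq:interp}, and by $\|\bar s\|\le5$ when $k=0$, all these vectors have norm at most $C$. Telescoping gives
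\[
s_i=\sum_{k=0}^J2^{-k}\sum_{p\text{ active}}\alpha_{k,p}\,\chi_{k,p}(\phi_i)+h\alpha_{c_i}.
\]
Consequently the idealized answers are a linear function, not depending on $\theta$, of the independent unit-variance Gaussians $\zeta_j+A\nu\ip{\alpha_j}\theta$. Here $j$ runs over the active indices.

\smallskip
\noindent{\em Step 3: Testing.} Let $\theta^{(i)}$ be $\theta$ with its $i$th sign reversed. Given the past and the revealed phases, the KL divergence between the answers under $\theta$ and $\theta^{(i)}$ is at most $2A^2\nu^2n^{-1}\sum_j\alpha_{j,i}^2$. The sum of these bounds over $i$ is at most $Cm\nu^2\ell^8/n$. Let $\mathbb P_\theta$ be the law of the idealized transcript. By the chain rule,
\[
\frac1n\sum_{i=1}^nD_{\rm KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le\frac{CN\nu^2\ell^8}{n^2}\le\frac12
\]
if $c_0$ is small. By the inequalities of Pinsker and Jensen, the average total variation distance between these pairs is at most $1/2$. So the fraction of indices with $\theta_i\hat x_i\ge0$ has expectation at least $1/4$ in the idealized run, and at least $1/8$ in the real run. Finally, $1+\ip\theta{\hat x}\ge\frac12\|\theta+\hat x\|^2$, which is at least half of that fraction.
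\end{proof}

\subsection{Lower bounds}
An algorithm may evaluate the loss at outcomes that no $\cd(x)$ produces. We must therefore extend \eqref{eq:hard} to a whole Euclidean space without leaking information. Two published facts make this possible.
\begin{enumerate}[label=(\roman*)]
\item Let $(\cg,\rho)$ be a finite connected metric graph with no cycle shorter than $2\pi$. Its Euclidean cone consists of pairs $(t,q)\in[0,\infty)\times\cg$, with squared distance $t^2+t'^2-2tt'\cos\min\{\rho(q,q'),\pi\}$. This cone is a complete CAT(0) space \cite[Theorem II.3.14]{BH}.
\item A Lipschitz map from a subset of $\R^d$ into a complete CAT(0) space extends to $\R^d$ with the same Lipschitz constant \cite[Theorem A]{LS}.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Let $X$ be the ball of radius $R$ in $\R^n$, let $L>0$, and let $M\ge LR$. In each case below there are a known map $\cd$ and a finite family of losses satisfying Assumption~\ref{asm} with {\rm(W$_1$)}, such that $f$ is linear. Any algorithm that uses the oracle of Definition~\ref{def:oracle} and finds an $\eps$-solution for every loss in the family with at most $N$ evaluations obeys the stated bound.
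\begin{enumerate}[label=\rm(\alph*)]
\item If $\eps\le c_0n^{-1/4}LR$, one can take $\Xi=\R^d$ for some finite $d=d(n)$, and
\[
N\ge\frac{c_0\,n^{3/2}L^2R^2}{\eps^2\log^8(nLR/\eps)}.
\]
\item If $\eps\le c_0LR$, one can take $\Xi$ to be a finite metric space, and the same bound holds with $n^2$ in place of $n^{3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By scaling $x$ and $F$, it suffices to treat $R=1$ and one fixed value of $L$, using losses bounded by $L$.

(b) Use $\Xi_0$, $\cd_0$ and \eqref{eq:hard} with $\nu=32\eps$, so that $L=6$. The error of $\hat x$ is $\nu(1+\ip\theta{\hat x})$. By Proposition~\ref{prop:info}, its average is at least $2\eps$ unless $N$ obeys the bound.

(a) Let $\R^d$ have an orthonormal basis $\mathbf e_{e,j}$ indexed by $E\times\Z/P\Z$, and define
\[
\iota(c)=\sqrt{h/2}\,\sum_{e\in E}\mathbf e_{e,c_e},\qquad\text{so that}\qquad\|\iota(c)-\iota(c')\|^2=h\,|\supp(c-c')|.
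\]
An edge of length $h$ is sent to a pair at distance $\sqrt h$, so $\iota$ is $n^{1/4}$-Lipschitz. For $\|x\|\le2$, let $\cd(x)$ be the image of $\cd_0(n^{-1/4}x)$ under $\iota$. By Lemma~\ref{lem:D0}, it satisfies \eqref{eq:sens} with $\beta=2$.

Regard $\cg$ as a metric graph, and extend $F_\theta$ affinely along its edges. By Lemma~\ref{lem:supp}, the cone distance between $(1,c)$ and $(1,c')$ is at most
\[
\min\{\rho(c,c'),2\}\le\sqrt{2\min\{\rho(c,c'),7\}}\le\sqrt2\,\|\iota(c)-\iota(c')\|.
\]
By (i) and (ii), the map $\iota(c)\mapsto(1,c)$ extends to a $\sqrt2$-Lipschitz map $z\mapsto(t(z),q(z))$ from $\R^d$ to the cone. Fix one such extension; it involves neither $\theta$ nor $\omega$. Define
\[
\hat F_\theta(z,\omega)=\min\{t(z),1\}\,F_\theta(q(z),\omega).
\]
To bound its Lipschitz constant, take two points of the cone with $t\le t'$, and put $\vartheta=\min\{\rho(q,q'),\pi\}$. Their distance is at least $\max\{t'-t,\,2t\vartheta/\pi\}$. The values of $\min\{t,1\}F_\theta(q,\omega)$ at these points differ by at most
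\[
6(t'-t)+t\min\{3\rho(q,q'),12\}\le6(t'-t)+4t\vartheta.
\]
So $\hat F_\theta$ is Lipschitz with constant $\sqrt2(6+2\pi)\le18$, and it is bounded by $6$. We may take $L=36$.

Every value of $\hat F_\theta$ is a known linear combination of the values of $F_\theta$ at two vertices. Thus $N$ evaluations in $\R^d$ can be simulated, call by call, with $2N$ evaluations on $\Xi_0$. The objective is $f(x)=\nu n^{-1/4}\ip\theta x$. Take $\nu=32n^{1/4}\eps\le1$. By Proposition~\ref{prop:info}, the average error is at least $2\eps$ unless $2N>c_0n^2\nu^{-2}\ell^{-8}$, which gives the claim.
\end{proof}

\begin{corollary}[{\bf Minimax complexity}]
Let $L=R=1$, $\eps\le c_0n^{-1/4}$ and $1\le M\le n/\eps$. Consider convex problems satisfying Assumption~\ref{asm} with {\rm(W$_1$)} on $\R^d$. Let $N^*$ be the least number of evaluations that suffices for an $\eps$-solution, for every $d$ and every known $\cd$. Then
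\[
c_0\,\frac{n^{3/2}}{\eps^2}\log^{-8}\frac n\eps\ \le\ N^*\ \le\ C\,\frac{n^{3/2}}{\eps^2}\log^3\frac n\eps .
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}(a).
\end{proof}

\begin{remark}
The linear lower bounds in Table~\ref{tab} hold already for constant $\cd$, by the construction of \cite{DJWW}. To keep the loss bounded, take $F=\ip{\nu\theta+\bar\zeta/(\lambda\sqrt n)}x$, where $\bar\zeta$ is a coordinatewise clipped Gaussian vector. Without clipping, a call with $m$ points reveals a projection of rank at most $m$, so the divergences in Step 3 of Proposition~\ref{prop:info} sum to at most $2\nu^2\lambda^2m$. The same coupling and testing argument, with $\nu=32\eps$, gives $N\ge c_0n\eps^{-2}/\log(n/\eps)$.
\end{remark}

\section{Nonsmooth nonconvex optimization}\label{sec:nonconvex}
Now let $X=X^+=\R^n$. The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subdifferentials of $f$ at points within distance $\delta$ of $x$. We use two known results, combined as in \cite{KS}. First, $\nabla f_\eta(x)\in\partial_\eta f(x)$ for Lipschitz $f$ \cite{LZJ}. Second, let $u$ be continuously differentiable, with unbiased gradient estimates of second moment at most $\mathcal V\ge\eps^2$. The method of \cite{CMO} uses
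\[
\cO\big(\mathcal V\,(u(x_0)-\inf u+\delta\eps)\,\delta^{-1}\eps^{-3}\big)
\]
estimates and returns $\hat x$, with points $y_1,\dots,y_m$ within distance $\delta$ of $\hat x$, such that $\E\|\frac1m\sum_i\nabla u(y_i)\|\le\eps$.

\begin{proposition}\label{prop:nonconvex}
Suppose Assumption~\ref{asm} holds on $\R^n$, $f(x_0)-\inf f\le\Delta_0$, $\delta>0$ and $0<\eps\le L$. Let $\Lambda=\log(en+nM/(\delta\eps))$. A point $\hat x$ with $\E\operatorname{dist}(0,\partial_\delta f(\hat x))\le\eps$ can be found with
\[
\cO\big(\Gamma(\Lambda)\,L^2(\Delta_0+L\delta)\,\delta^{-1}\eps^{-3}\big)
\]
evaluations.
\end{proposition}
\begin{proof}
Take $\eta=\delta/2$ and $\kappa=\eta\eps/(2nL)$. Then $\Lambda_\kappa\le C\Lambda$ and $|\tilde f-f|\le L\delta$. Apply the method above to $u=\tilde f$ and $\hat g$, with parameters $\delta/2$ and $\eps/2$. By Proposition~\ref{prop:est}, $\frac1m\sum_i\nabla\tilde f(y_i)$ is within $\eps/2$ of $\frac1m\sum_i\nabla f_\eta(y_i)$, which belongs to $\partial_\delta f(\hat x)$.
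\end{proof}

\section{Concluding remarks}
For bounded Lipschitz losses, the cost of a known decision-dependent law is governed by the distance in which that law is Lipschitz. Sensitivity in total variation, or in Euclidean $W_p$ with $p>1$, keeps the linear dimension-dependence of ordinary convex problems. The customary Euclidean $W_1$ condition costs a further $\sqrt n$ in the worst case, and $W_1$ on a general metric space costs a further $n$.

Three questions remain. The hard instances have an enormous outcome dimension. Theorem~\ref{thm:upper} shows only that $d$ must be at least of order $\sqrt n$, up to logarithms, so the sharp joint dependence on $(n,d)$ is open. Our upper bounds cover deterministic losses, but we have not proved the lower bounds for them, or for oracles that allow a seed to be revisited. Finally, it would be useful to identify distribution maps for which the program \eqref{eq:minimax} can be solved or approximated efficiently.

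\end{document}
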